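# The limits of convexification: a dichotomy for adjustable robust binary optimization with fixed numbers of stages and uncertain rows

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study adjustable robust problems with binary decisions, arbitrary deterministic linear constraints and a polytope of scenarios. The number $T$ of recourse stages and the number $m$ of uncertain rows are fixed. Arslan and Detienne showed by convexification that the two-stage problem is in NP when only the objective is uncertain. We determine exactly how far this phenomenon extends.

Fix two sets of outcomes $G\subseteq G'$, both finite unions of rational polyhedra, those of $G$ being full-dimensional. The task is to distinguish instances in which $G$ can be guaranteed from instances in which not even $G'$ can. We prove that this task is NP-complete if $G$ misses the convex hull of the outcomes outside $G'$, and $\Sigma_{2T+1}^p$-complete otherwise. Polynomially many prepared solutions suffice in the first case and not in the second.

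For nonnegative packing rows that may be exceeded by factors $\rho_1,\dots,\rho_m$, the first case occurs exactly when $\sum_j 1/\rho_j\le 1$. Two-stage $K$-adaptability with $n$ binary variables then needs only $K=n+1$. Beyond this threshold, it can need $K\ge 2^{n^{1-\varepsilon}}$ for general polytopes, and the two-stage problem is $\Sigma_3^p$-hard even if each row has its own unit budget of uncertainty.

## 1 Introduction and literature review

Adjustable robust optimization lets some decisions wait until uncertain parameters have been observed [3]. Each round of observation and reaction adds two quantifiers to the model. With binary recourse, a two-stage problem is therefore expected to lie on the third level of the polynomial hierarchy, out of reach of single-level mixed-integer formulations of polynomial size.

Objective uncertainty is an exception. Arslan and Detienne [1] replace the recourse set by its convex hull and apply the minimax theorem. For binary linking variables, they obtain a branch-and-price algorithm and prove that the problem is NP-complete. They close by asking whether such methods can be adapted to uncertain right-hand sides, and whether preparing a few recourse solutions in advance is generally as effective as it was in their experiments. Behind both questions lies a more general one: which adjustable problems can be convexified, and can any other method reduce the remaining ones to a single level? The following example shows what can go wrong with two uncertain rows.

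**Example 1.1.** After observing $\boldsymbol\xi\in[0,1]^N$, a decision maker consumes two resources, each of capacity one. She may choose an index $i$ and consume $\frac43(\xi_i,1-\xi_i)$, or choose $\boldsymbol v\in\{0,1\}^N$ and consume $(\frac4N\|\boldsymbol\xi-\boldsymbol v\|_1,0)$. The first option is feasible if some $\xi_i$ lies in $[\frac14,\frac34]$, and the second is feasible otherwise.

Now enlarge both capacities to $\rho<\frac43$. At a vertex of the cube the first option is still infeasible, and the second requires $\|\boldsymbol\xi-\boldsymbol v\|_1<N/3$. She must therefore prepare $2^{\Omega(N)}$ solutions, despite the additional capacity. The first option punishes fractional scenarios, which makes a convex uncertainty set behave like a discrete one.

Earlier results on this subject can be divided into reductions and hardness results.

On the side of reductions, $K$-adaptability restricts the recourse to $K$ solutions selected in advance [4, 13, 20]. Under linear objective uncertainty, it is exact once $K$ exceeds the dimension of the recourse or of the uncertainty [13, 6]. Convexification also underlies the oracle-based algorithms of [14]. In [15], the bound in terms of the uncertainty dimension is extended to objectives that are concave in the uncertain parameters. The same paper treats uncertain constraints by dividing the uncertainty set into regions with the same feasible recourse. All of these are sufficient conditions.

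On the side of hardness, exactness under constraint uncertainty can require every recourse solution [13]. For continuous problems, polynomially many solutions can lose a factor that grows with the number of constraints [8]. In [10], the two-stage problem is shown to be $\Sigma_3^p$-hard under continuous budgeted right-hand-side uncertainty, with a growing number of uncertain rows. Its authors ask when constant-factor approximation is equally hard. Discrete uncertainty sets are covered by [10, 11], and [16] classifies exact problems according to whether their sets are discrete, bounded or decision-dependent. Exact problems with few rows can also be made hard by encoding strings in the digits of one number, in the manner of [7], but a fixed relative tolerance erases those digits. To our knowledge, no necessary and sufficient condition for a single-level reformulation is known.

In this paper, we give such a condition for the following model. The decisions $\boldsymbol y=(\boldsymbol y_0,\dots,\boldsymbol y_T)$ belong to $\mathcal Y=\{\boldsymbol y\in\{0,1\}^n\mid \boldsymbol H\boldsymbol y\le\boldsymbol d\}$, whose elements we call *plans*. The parameters $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ belong to a nonempty polytope $\Xi=\{\boldsymbol\xi\in\mathbb R^S\mid\boldsymbol B\boldsymbol\xi\le\boldsymbol b\}$. The matrix $\boldsymbol A(\boldsymbol\xi)\in\mathbb R^{m\times n}$ is affine in $\boldsymbol\xi$, and all data are rational. We call $\boldsymbol A(\boldsymbol\xi)\boldsymbol y$ the *outcome*. A set $C\subseteq\mathbb R^m$ is *achievable* if

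$$\exists\boldsymbol y_0\ \forall\boldsymbol\xi_1\ \exists\boldsymbol y_1\cdots\forall\boldsymbol\xi_T\ \exists\boldsymbol y_T:\qquad \boldsymbol\xi\in\Xi\ \Longrightarrow\ \big(\boldsymbol y\in\mathcal Y\ \text{ and }\ \boldsymbol A(\boldsymbol\xi)\boldsymbol y\in C\big).\tag{1}$$

An uncertain objective counts as one row, and a variable fixed to one accommodates uncertain constant terms. A strategy *uses $K$ plans* if it produces at most $K$ distinct vectors $\boldsymbol y$ as $\boldsymbol\xi$ ranges over $\Xi$. The case $T=1$ gives two-stage optimization and $K$-adaptability.

To treat exact and approximate problems together, we fix a target set $G$, a tolerance set $G'$, and a domain $D$ known to contain all outcomes. The usual choices for $D$ are $\mathbb R^m$ and $\mathbb R^m_+$.

**Assumption 1.1.** *The integers $m,T\ge1$ and the sets $G\subseteq G'\subseteq D\subseteq\mathbb R^m$ are fixed. The set $D$ is a rational polyhedron, $G'$ is a finite union of rational polyhedra, and $G$ is a nonempty finite union of full-dimensional rational polyhedra.*

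Under this assumption, the complexity of the problem is decided by the condition

$$G\cap\operatorname{conv}(D\setminus G')=\emptyset.\tag{2}$$

If (2) holds, convexification removes all alternations of quantifiers. If (2) fails, no polynomial-time reformulation removes any of them, unless the polynomial hierarchy collapses. The first half extends the arguments of [1, 13, 15]. The converse is our main contribution.

Its proof borrows three tools: the locally consistent distributions of the Sherali–Adams hierarchy [17], a greedy conditioning step in the spirit of [2], and list decoding [12]. List decoding plays a role similar to that of dispersers in the inapproximability results of Umans [21].

Section 2 develops the constructions, and Section 3 proves the dichotomy. Section 4 derives sharp thresholds for common types of constraints, strengthens the lower bounds for packing rows, and treats uncertain right-hand sides. Section 5 concludes.

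## 2 Methodological development

In this section, we first turn each side of condition (2) into a finite geometric object. We then use one object to build a deterministic equivalent, and the other to generalize Example 1.1. We write $[r]=\{1,\dots,r\}$.

### 2.1 A geometric alternative

**Proposition 2.1.** *Let Assumption 1.1 hold and let $F=D\setminus G'$.*

*(i) If (2) holds, there is a finite nonempty family of rational inequalities for which the set*

$$C=\{\boldsymbol z\mid \boldsymbol\lambda_k^{\mathrm T}\boldsymbol z\le c_k\text{ for some }k\in\mathcal K\}\tag{3}$$

*satisfies $G\subseteq C\cap D\subseteq G'$.*

*(ii) If (2) fails, there are rational points $\boldsymbol z^1,\dots,\boldsymbol z^r\in F$ and positive rational weights $\theta_j$ summing to one such that $\boldsymbol z^0=\sum_j\theta_j\boldsymbol z^j$ is an interior point of $G$.*

*Proof.* (i) If $F=\emptyset$, take the inequality $0\le0$. Otherwise, the closure of $F$ is a finite union of rational polyhedra, so its closed convex hull $P\subseteq D$ is a rational polyhedron. Write

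$$P=\{\boldsymbol z\in D\mid\boldsymbol\lambda_k^{\mathrm T}\boldsymbol z\ge c_k\ \ \forall k\in\mathcal K\},$$

omitting the inequalities that are valid on all of $D$.

Suppose that $\boldsymbol z\in F$ satisfies $\boldsymbol\lambda_k^{\mathrm T}\boldsymbol z=c_k$. Choose $\boldsymbol z'\in D$ with $\boldsymbol\lambda_k^{\mathrm T}\boldsymbol z'<c_k$. As $G'$ is closed, a short step from $\boldsymbol z$ toward $\boldsymbol z'$ stays in $F$ but leaves $P$, which is impossible. Hence $F\cap C=\emptyset$, that is, $C\cap D\subseteq G'$.

Suppose next that $G\not\subseteq C$. The set $C$ is closed and $G$ is the closure of its interior, so $G\setminus C$ contains an open ball. This ball lies in $D\setminus C\subseteq P$ and therefore meets $\operatorname{conv}(F)$, contradicting (2). Thus $G\subseteq C$, and in particular $\mathcal K\ne\emptyset$.

(ii) Some convex combination $\sum_j\theta_j\boldsymbol z^j$ of points of $F$ lies in a full-dimensional polyhedron $G_0\subseteq G$. Take an interior point $\boldsymbol g$ of $G_0$ and replace each $\boldsymbol z^j$ by $(1-s)\boldsymbol z^j+s\boldsymbol g$. For small $s>0$, the new points lie in the open set $\operatorname{int}(D)\setminus G'$ and their combination lies in $\operatorname{int}(G_0)$. A small perturbation makes the points and weights rational. □

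### 2.2 A sparse deterministic equivalent

Let $C$ have the form (3). A *column* is a pair $\ell=(\boldsymbol y,k)\in\mathcal Y\times\mathcal K$. We associate with it the affine function

$$\psi_\ell(\boldsymbol\xi)=\boldsymbol\lambda_k^{\mathrm T}\boldsymbol A(\boldsymbol\xi)\boldsymbol y-c_k=g^0_\ell+\boldsymbol g_\ell^{\mathrm T}\boldsymbol\xi.$$

For a prefix $v=(\boldsymbol y_0,\dots,\boldsymbol y_t)$, let $\mathcal L(v)$ be the set of columns whose plan begins with $v$. Given $\boldsymbol y_0$, consider the following system in the variables $\alpha_\ell\ge0$ and $\boldsymbol\beta_\ell\ge\boldsymbol 0$, for $\ell\in\mathcal L(\boldsymbol y_0)$:

$$\sum_\ell\alpha_\ell=1,\qquad \sum_\ell\big(\alpha_\ell g^0_\ell+\boldsymbol b^{\mathrm T}\boldsymbol\beta_\ell\big)\le0,\tag{4}$$

$$\sum_{\ell\in\mathcal L(v)}\big(\boldsymbol B^{\mathrm T}\boldsymbol\beta_\ell-\alpha_\ell\boldsymbol g_\ell\big)_t=\boldsymbol 0\qquad\forall t\in[T],\ \ \forall v=(\boldsymbol y_0,\dots,\boldsymbol y_{t-1}).\tag{5}$$

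The subscript $t$ selects the coordinates of $\boldsymbol\xi_t$.

**Proposition 2.2.** *The set (3) is achievable with first-stage decision $\boldsymbol y_0$ if and only if (4)–(5) is feasible. In that case, it is achievable from $\boldsymbol y_0$ with at most $(S+2)^T$ plans. For fixed $T$, these plans form a certificate that can be verified in polynomial time.*

*Proof.* Both conditions fail if $\mathcal L(\boldsymbol y_0)=\emptyset$. Otherwise, take a nonempty set $\mathcal M\subseteq\mathcal L(\boldsymbol y_0)$. Consider the game in which the decision maker must build, stage by stage, a column $\ell\in\mathcal M$, choosing $k$ last. She wins if $\boldsymbol\xi\notin\Xi$ or $\psi_\ell(\boldsymbol\xi)\le0$. For $\mathcal M=\mathcal L(\boldsymbol y_0)$, winning this game is equivalent to achieving $C$ from $\boldsymbol y_0$.

A strategy of the adversary assigns a vector $\boldsymbol\xi_t^v$ to each prefix $v=(\boldsymbol y_0,\dots,\boldsymbol y_{t-1})$ occurring in $\mathcal M$. Let $\boldsymbol\xi^\ell$ collect the $T$ vectors along column $\ell$. Negating the quantifiers shows that the decision maker loses exactly when the linear program

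$$\max\big\{\tau\ \big|\ \boldsymbol B\boldsymbol\xi^\ell\le\boldsymbol b,\ \ \tau\le\psi_\ell(\boldsymbol\xi^\ell)\quad\forall\ell\in\mathcal M\big\}\tag{6}$$

has positive value. This program is feasible and bounded. By duality, its value is at most zero exactly when (4)–(5) has a solution supported on $\mathcal M$. This proves the first claim.

To sparsify a solution, process the prefixes $v=(\boldsymbol y_0,\dots,\boldsymbol y_{t-1})$ in order of increasing $t$. With each extension $v'=(v,\boldsymbol y_t)$ associate the vector

$$\sum_{\ell\in\mathcal L(v')}\big(\alpha_\ell,\ \ \alpha_\ell g^0_\ell+\boldsymbol b^{\mathrm T}\boldsymbol\beta_\ell,\ \ \boldsymbol B^{\mathrm T}\boldsymbol\beta_\ell-\alpha_\ell\boldsymbol g_\ell\big)\in\mathbb R^{S+2}.$$

By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $S+2$ of them. Multiply all variables of $\mathcal L(v')$ by the coefficient of $v'$ in this combination.

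Constraints (4), and constraints (5) for $v$ and its prefixes, depend on these variables only through the unchanged sum. Each constraint (5) for a proper extension of $v$ is multiplied by a scalar. The other constraints do not involve these variables. Feasibility is thus preserved, and at the end at most $(S+2)^T$ plans remain.

Let $\mathcal M$ consist of their columns. Then (6) has value at most zero, so these plans achieve $C$. A verifier checks that they lie in $\mathcal Y$ and solves (6). □

**Remark 2.1.** *For $T=1$, only $\sum_\ell\boldsymbol\beta_\ell$ matters. If also $|\mathcal K|=1$, system (4)–(5) is the decision version of the master problem of [1] for a fixed first stage.*

### 2.3 An uncertainty set that forces discrete play

Suppose now that (2) fails, and take $\boldsymbol z^0,\dots,\boldsymbol z^r$ and $\theta_1,\dots,\theta_r$ from Proposition 2.1(ii). As $G'$ is closed, there is a rational $\eta\in(0,1)$ such that

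$$(1-\pi)\boldsymbol z^1+\pi\boldsymbol z^0\notin G'\qquad\forall\pi\in[0,\eta].\tag{7}$$

Choose an integer $a$ so large that $G$ contains the closed ball with center $\boldsymbol z^0$ and radius

$$\frac{r+T}{a}\,\max_j\|\boldsymbol z^j-\boldsymbol z^0\|.\tag{8}$$

Both $\eta$ and $a$ are constants. Let $q$ be a prime, $\mathbb F$ the field with $q$ elements, and $I=[T]\times\mathbb F$. The *stage* of $(t,p)\in I$ is $t$.

*The uncertainty set.* For every nonempty $U\subseteq I$ with $|U|\le a+T$ and every pattern $\sigma\in\mathbb F^U$, introduce a parameter $\xi(U,\sigma)$. It is revealed at the largest stage occurring in $U$. The polytope $\Xi$ is defined by two requirements:

- each $\xi(U,\cdot)$ is a probability distribution on $\mathbb F^U$;
- for $U'\subseteq U$, the distribution $\xi(U',\cdot)$ is the marginal of $\xi(U,\cdot)$.

By convention, the empty pattern has mass one. This description has size $q^{O(1)}$. Each *word* $w:I\to\mathbb F$ defines a point $\boldsymbol\xi^w\in\Xi$, in which $\xi(U,\cdot)$ is concentrated on the restriction $w|_U$. The part of $\boldsymbol\xi^w$ revealed at stage $t$ depends only on the first $t$ stages of $w$.

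*The decisions.* A *test* consists of lists $L_i\subseteq\mathbb F$ with $|L_i|\le a$ for $i\in I$, a set $J\subseteq I$ with $|J|\le a$, and a coloring $\chi:\mathbb F^J\to[r]$. A pattern $\sigma\in\mathbb F^U$ is *listed* if $\sigma_i\in L_i$ for all $i\in U$. For $\boldsymbol p\in\mathbb F^T$, let $U(J,\boldsymbol p)=J\cup\{(1,p_1),\dots,(T,p_T)\}$. We label the patterns on this set by

$$\operatorname{lab}(\sigma)=\begin{cases}\chi(\sigma|_J)&\text{if }\sigma|_J\text{ is not listed},\\ 1&\text{if }\sigma|_J\text{ is listed but }\sigma\text{ is not},\\ 0&\text{if }\sigma\text{ is listed}.\end{cases}$$

The outcome of the test is

$$\boldsymbol Z(\boldsymbol\xi)=q^{-T}\sum_{\boldsymbol p\in\mathbb F^T}\ \sum_{\sigma\in\mathbb F^{U(J,\boldsymbol p)}}\xi\big(U(J,\boldsymbol p),\sigma\big)\,\boldsymbol z^{\operatorname{lab}(\sigma)}.\tag{9}$$

It is a convex combination of $\boldsymbol z^0,\dots,\boldsymbol z^r$, so it lies in $D$.

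The next result is the core of the hardness proof. Every scenario can be answered within $G$, whereas an answer within $G'$ to a word must list a constant fraction of its symbols at every stage.

**Proposition 2.3.** *(i) Let $\boldsymbol\xi\in\Xi$ and $L_i=\{s\in\mathbb F\mid\xi(\{i\},s)\ge1/a\}$. These lists can be completed to a test with $\boldsymbol Z(\boldsymbol\xi)\in G$.*

*(ii) If a test satisfies $\boldsymbol Z(\boldsymbol\xi^w)\in G'$, then for every $t\in[T]$ we have $w(t,p)\in L_{(t,p)}$ for more than $\eta q$ values of $p$.*

*Proof.* (i) The lists have at most $a$ elements. Let $h(J)$ be the total mass of the listed patterns on $J$, so that $h(\emptyset)=1$. Start from $J=\emptyset$, and add an element $i$ to $J$ as long as one satisfies $h(J)-h(J\cup\{i\})>1/a$. Since $h\ge0$, this stops after fewer than $a$ steps.

By consistency of the marginals, $h(J)-h(J\cup\{i\})$ is the probability of being listed on $J$ but not at $i$, under any of the distributions whose index set contains $J\cup\{i\}$. For each $\boldsymbol p$, the union bound therefore shows that the second case in the definition of the labels has mass at most $T/a$. Let $\mu\le T/a$ be the average of this mass over $\boldsymbol p$.

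Each unlisted pattern on $J$ has mass less than $1/a$, because one of its symbols does. Lay these patterns out as consecutive intervals, with lengths equal to their masses, on $[0,1-h(J))$. Cut the same segment into consecutive pieces of lengths $\theta_j(1-h(J))$, and give each pattern the index of the piece containing its left endpoint. Listed patterns and patterns of mass zero are colored arbitrarily. The mass $\mu_j$ of the unlisted patterns of color $j$ then differs from $\theta_j(1-h(J))$ by at most $1/a$.

As $\sum_j\theta_j(\boldsymbol z^j-\boldsymbol z^0)=\boldsymbol 0$, we obtain

$$\boldsymbol Z(\boldsymbol\xi)-\boldsymbol z^0=\sum_{j=1}^r\Big(\mu_j-\theta_j\big(1-h(J)\big)\Big)(\boldsymbol z^j-\boldsymbol z^0)+\mu\,(\boldsymbol z^1-\boldsymbol z^0).$$

The norm of this vector is at most (8), so $\boldsymbol Z(\boldsymbol\xi)\in G$.

(ii) If $w|_J$ were not listed, the outcome would be $\boldsymbol z^{\chi(w|_J)}\notin G'$. Hence $w|_J$ is listed. Let $\pi_t$ be the fraction of values $p$ with $w(t,p)\in L_{(t,p)}$, and let $\pi=\prod_t\pi_t$. Then $\boldsymbol Z(\boldsymbol\xi^w)=(1-\pi)\boldsymbol z^1+\pi\boldsymbol z^0$. By (7), we have $\pi>\eta$, and so $\pi_t>\eta$ for every $t$. □

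## 3 Complexity results

We now define the decision problem, for fixed $m,T,D,G$ and $G'$.

PROBLEM: GAP ADJUSTABLE ROBUST OPTIMIZATION (GAPARO)
INPUT DATA: $\mathcal Y$, $\Xi$, $\boldsymbol A(\cdot)$ and the division into stages, such that $\boldsymbol A(\boldsymbol\xi)\boldsymbol y\in D$ for all $\boldsymbol y\in\mathcal Y$ and $\boldsymbol\xi\in\Xi$.
QUESTION: Answer YES if $G$ is achievable, and NO if $G'$ is not achievable. Either answer is allowed in the remaining cases.

As usual, such a problem belongs to a complexity class if some language of the class gives correct answers. It is hard for the class if every language of the class reduces to it in polynomial time, using only instances whose answer is prescribed. When $G=G'$, we recover the exact problem.

The reduction uses the following published result.

**List decoding (Guruswami and Sudan [12]).** *Let $q$ be prime, let $P\subseteq\mathbb F^2$, and let $\nu<q$ and $\tau>\sqrt{\nu|P|}$ be positive integers. The polynomials of degree at most $\nu$ whose graph contains at least $\tau$ points of $P$ can be listed in time polynomial in $q$.*

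For $\boldsymbol u\in\{0,1\}^\nu$, let $f_{\boldsymbol u}(X)=\sum_{k=1}^\nu u_kX^{k-1}\in\mathbb F[X]$. For $\eta\in(0,1]$, define

$$\mathcal U_\eta(P)=\{\boldsymbol u\in\{0,1\}^\nu\mid\text{the graph of }f_{\boldsymbol u}\text{ contains at least }\eta q\text{ points of }P\}.$$

This set has polynomial size, and can be computed in polynomial time, whenever some $\Lambda\ge1$ satisfies

$$|P|\le\Lambda q\qquad\text{and}\qquad q>\nu\Lambda/\eta^2.\tag{10}$$

For constant $\Lambda$ and $\eta$, a suitable prime $q=O(\nu)$ exists by Bertrand's postulate and can be found by trial division.

**Theorem 1.** *Let Assumption 1.1 hold.*

*(i) If $G\cap\operatorname{conv}(D\setminus G')=\emptyset$, then* GAPARO *is NP-complete. Whenever $G$ is achievable, $G'$ is achievable with at most $(S+2)^T$ plans.*

*(ii) Otherwise,* GAPARO *is $\Sigma^p_{2T+1}$-complete. Moreover, for some $\kappa>0$ there are instances of arbitrarily large encoding length $L$ in which $G$ is achievable, but every strategy achieving $G'$ needs at least $2^{L^\kappa}$ plans.*

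*Proof.* (i) Take $C$ from Proposition 2.1(i). If $G$ is achievable, so is $C$. Since all outcomes lie in $D$, a strategy achieving $C$ also achieves $G'$. Proposition 2.2 now gives membership in NP and the bound on the number of plans.

For hardness, take any binary linear system and add a variable fixed to one. Let its column be a point of $G$, and let all other columns be zero. The answer is YES if the system is feasible and NO otherwise.

(ii) *Membership.* Consider sentence (1) with $C=G$. In the last existential block, introduce one real vector for each term $y_i\boldsymbol A_i(\boldsymbol\xi)$ of the outcome, where $\boldsymbol A_i$ is the $i$th column. Define it by a disjunction on $y_i=0$ or $y_i=1$. The result is a sentence of linear real arithmetic with $2T+1$ quantifier blocks, the first existential. By Sontag's theorem [18], the truth of such sentences can be decided in $\Sigma^p_{2T+1}$.

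*The reduction.* It is $\Sigma^p_{2T+1}$-complete [19] to decide sentences

$$\exists\boldsymbol x_0\ \forall\boldsymbol u_1\ \exists\boldsymbol x_1\cdots\forall\boldsymbol u_T\ \exists\boldsymbol x_T:\ \varphi(\boldsymbol x_0,\boldsymbol u_1,\boldsymbol x_1,\dots,\boldsymbol u_T,\boldsymbol x_T),\tag{11}$$

where $\varphi$ is a Boolean formula and all blocks range over $\{0,1\}^\nu$. Choose a prime $q=O(\nu)$ with $q>\nu a/\eta^2$, and take $\Xi$ from Section 2.3. The lists of stage $t$ determine the set

$$\mathcal U_t=\mathcal U_\eta\big(\{(p,s)\mid s\in L_{(t,p)}\}\big),$$

and (10) holds with $\Lambda=a$. The decisions encode the following objects.

- At stage $0$, the vector $\boldsymbol x_0$.
- At stage $t\in[T]$, the lists $L_{(t,p)}$ and a table containing a vector $\boldsymbol x_t(\boldsymbol u_1,\dots,\boldsymbol u_t)$ for each tuple in $\mathcal U_1\times\dots\times\mathcal U_t$. The table is stored in lexicographic order, in an array of polynomial length.
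- At stage $T$, also $J$ and $\chi$, and a binary variable for each quadruple $(J',\boldsymbol p,\sigma,j)$ with $|J'|\le a$, $\sigma\in\mathbb F^{U(J',\boldsymbol p)}$ and $0\le j\le r$.

The column of the variable $(J',\boldsymbol p,\sigma,j)$ is $q^{-T}\xi(U(J',\boldsymbol p),\sigma)\,\boldsymbol z^j$. All other columns are zero. We impose three conditions:

1. The lists, $J$ and $\chi$ form a test.
2. The variable $(J',\boldsymbol p,\sigma,j)$ equals one exactly when $J'=J$ and $j=\operatorname{lab}(\sigma)$.
3. For every tuple in $\mathcal U_1\times\dots\times\mathcal U_T$, the formula $\varphi$ is true when the existential blocks are read from $\boldsymbol x_0$ and the tables.

These conditions do not involve $\boldsymbol\xi$ and can be checked in polynomial time. They can therefore be expressed by a Boolean circuit of polynomial size. Assigning to each gate a binary variable of stage $T$ turns the circuit into a linear system, which defines $\mathcal Y$. The instance is built in polynomial time, and the outcome of each plan is (9), which lies in $D$.

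*If (11) is true.* The decision maker takes $\boldsymbol x_0$ and all table entries from a winning strategy for (11). At stage $t$ she chooses the lists of Proposition 2.3(i), which depend only on parameters revealed at that stage. At stage $T$ she knows all of $\boldsymbol\xi$ and chooses $J$ and $\chi$ as in that proposition. This achieves $G$.

*If (11) is false.* The adversary follows a winning strategy of the universal player. At stage $t$ it selects $\boldsymbol u_t$, sets $w(t,p)=f_{\boldsymbol u_t}(p)$, and reveals the corresponding part of $\boldsymbol\xi^w$. As long as the lists are valid and $(\boldsymbol u_1,\dots,\boldsymbol u_t)\in\mathcal U_1\times\dots\times\mathcal U_t$, it treats the table entry $\boldsymbol x_t(\boldsymbol u_1,\dots,\boldsymbol u_t)$ as the existential player's reply. Otherwise it selects the remaining vectors $\boldsymbol u$ arbitrarily. In either case the final scenario is $\boldsymbol\xi^w\in\Xi$.

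Suppose that the resulting decision vector lies in $\mathcal Y$ and has its outcome in $G'$. Proposition 2.3(ii) gives $\boldsymbol u_t\in\mathcal U_t$ for every $t$. The adversary has then followed its winning strategy to the end, so $\varphi$ is false on this tuple. This contradicts condition 3, and hence $G'$ is not achievable.

*The number of plans.* Keep the same construction, but remove $\boldsymbol x_0$, the tables and condition 3. The set $G$ is achievable by Proposition 2.3(i). Fix a plan and draw $w$ uniformly at random. By Proposition 2.3(ii), for large $q$ the outcome at $\boldsymbol\xi^w$ lies in $G'$ with probability at most

$$2^q(a/q)^{\eta q}\le2^{-q}.$$

At least $2^q$ plans are thus needed to answer all words, while $L=q^{O(1)}$. □

For $G=G'$, condition (2) says that $D\setminus G$ is convex. We obtain a converse to the convexification argument of [1].

**Corollary 3.1.** *Under Assumption 1.1, deciding whether $G$ is achievable is NP-complete if the set $D\setminus G$ of unacceptable outcomes is convex, and $\Sigma^p_{2T+1}$-complete otherwise.*

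**Remark 3.1.** *Suppose that (2) fails. A polynomial-time procedure that produces a mixed-integer linear program, feasible on YES instances and infeasible on NO instances, would then collapse the polynomial hierarchy to NP. The lower bound on the number of plans requires no complexity assumption.*

## 4 Applications

In this section, we apply Theorem 1 to common types of constraints. We then strengthen its negative half in two ways for two-stage packing problems, and finally consider uncertain right-hand sides.

### 4.1 Thresholds for uncertain costs, resources and profits

The *packing case* is

$$D=\mathbb R_+^m,\qquad G=[0,1]^m,\qquad G'=\prod_{j=1}^m[0,\rho_j],$$

with rational $\rho_j\ge1$. Each row is a nonnegative cost or resource consumption, scaled so that its limit is one.

**Corollary 4.1.** *In the packing case,* GAPARO *is NP-complete if $\sum_j1/\rho_j\le1$ and $\Sigma^p_{2T+1}$-complete otherwise.*

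*Proof.* Every point of $D\setminus G'$ satisfies $\sum_jz_j/\rho_j>1$. Conversely, let $\boldsymbol z\ge\boldsymbol0$ with $s=\sum_jz_j/\rho_j>1$. Then $\boldsymbol z$ is the convex combination of the points $s\rho_j\boldsymbol e_j\notin G'$ with weights $z_j/(s\rho_j)$. Thus $\operatorname{conv}(D\setminus G')=\{\boldsymbol z\ge\boldsymbol0\mid\sum_jz_j/\rho_j>1\}$, and this set meets $G$ exactly when $\sum_j1/\rho_j>1$. □

On the easy side, one replaces the $m$ rows by the surrogate constraint [9] $\sum_jz_j/\rho_j\le1$. For $T=1$, the method of [1] applies to this single row. Corollary 4.1 shows that no single-level reformulation built in polynomial time has a better guarantee, unless the hierarchy collapses. With a common factor, the threshold is exactly $\rho=m$. With one cost and one resource, a factor $1+\varepsilon$ on the resource requires a factor $1+1/\varepsilon$ on the cost.

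No such trade-off exists when an uncertain profit is combined with an uncertain resource.

**Corollary 4.2.** *Let $D=\mathbb R^2_+$, $G=\{\boldsymbol z\in D\mid z_1\ge1,\ z_2\le1\}$ and $G'=\{\boldsymbol z\in D\mid z_1\ge1/\rho,\ z_2\le\rho\}$. For every rational $\rho\ge1$,* GAPARO *is $\Sigma^p_{2T+1}$-complete.*

*Proof.* The point $(1,1)\in G$ lies on the segment between $(0,0)$ and $(2\rho,2\rho)$, which both belong to $D\setminus G'$. □

For the lower bounds of the next two subsections, we suppose that $\sum_j1/\rho_j>1$ and fix rational numbers $R_j>\rho_j$ such that

$$\beta=\sum_j1/R_j>1.$$

We set $\theta_j=1/(\beta R_j)$ and $R=\max_jR_j$. Then $\sum_j\theta_j=1$ and $R_j\theta_j=1/\beta<1$.

### 4.2 Independent unit budgets

The polytope of Section 2.3 couples the rows and has many equations. Neither feature is needed in the packing case. This contrasts with bounded continuous recourse, for which independent uncertainty in each row makes a static solution optimal [3].

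**Theorem 2.** *In the packing case with $T=1$ and $\sum_j1/\rho_j>1$,* GAPARO *remains $\Sigma_3^p$-hard when $\Xi$ is a product of $m$ unit simplices and each entry of row $j$ is a linear function, with nonnegative coefficients, of the $j$th factor only.*

*Proof.* Choose a rational $\gamma\in(0,\frac12]$, then an integer $a$, and then a rational $\delta\in(0,1]$, such that

$$\frac{1+3\gamma}{\beta}+R\gamma+\frac{4R}{\gamma a\theta_1}\le1,\qquad 2\delta\sum_j\theta_j^{-2}<\gamma^2.\tag{12}$$

Let $\Lambda=2/(\gamma\delta)$. Given (11) with $T=1$, take a prime $q=O(\nu)$ with $q>4\nu\Lambda$.

A *node* $v$ is a sequence of $|v|\le a$ points of $\mathbb F^2$, and its *positions* are their first coordinates. Nodes of length $a$ are *leaves*. Each factor $\boldsymbol\xi^j$ is an arbitrary probability vector on the leaves. Let $\omega_j(v)$ be $q^{|v|}$ times the $\boldsymbol\xi^j$-mass of the leaves extending $v$.

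The first stage selects $\boldsymbol x_0$. The recourse selects an integer $0\le t<a$, a vector $\boldsymbol p\in\mathbb F^t$, and a set $P\subseteq\mathbb F^2$ with $|P|\le\Lambda q$. For each $\boldsymbol u\in\mathcal U_{1/2}(P)$, it must supply a vector $\boldsymbol x_1$ that makes $\varphi(\boldsymbol x_0,\boldsymbol u,\boldsymbol x_1)$ true. The only variables with nonzero columns are the recourse variables

- $y_{v,j}$, with coefficient $R_j\omega_j(v)$ in row $j$;
- $y'_v$, with coefficient $2R_1\omega_1(v)/q$ in row $1$.

For every node $v$ with positions $\boldsymbol p$, we require at least one of the following:

- (a) $y_{v',j}=1$ for some $j$ and some prefix $v'$ of $v$, possibly $v$ itself;
- (b) $y'_{(v,c)}=1$ for all $c\in\mathbb F^2\setminus P$.

As in Theorem 1, these conditions give a binary linear system of polynomial size.

*If (11) is false.* Given $\boldsymbol x_0$, choose $\boldsymbol u$ for which no $\boldsymbol x_1$ satisfies $\varphi$. Let each $\boldsymbol\xi^j$ be uniform on the leaves whose points all lie on the graph of $f_{\boldsymbol u}$. Then $\omega_j=1$ on every node made of points of this graph.

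Any feasible recourse has $\boldsymbol u\notin\mathcal U_{1/2}(P)$, so more than $q/2$ points of the graph lie outside $P$. Consider the node on the graph with positions $\boldsymbol p$. If it satisfies (a), some row $j$ has value at least $R_j$. If it satisfies (b), row $1$ exceeds $R_1$. Hence $G'$ is not achievable.

*If (11) is true.* Fix a winning $\boldsymbol x_0$, so that the required vectors $\boldsymbol x_1$ exist for every $P$. Given a scenario, let $\omega=\sum_j\theta_j\omega_j$. Call $v$ *stopping* if $\omega(v)<\delta$ and every proper prefix $v'$ has $\omega(v')\ge\delta$. The empty node is not stopping.

No stopping node extends another, so the sum of $q^{-|v|}\omega(v)$ over stopping nodes is at most one. Choose $0\le t<a$ such that those of length $t+1$ contribute at most $1/a$. For $\boldsymbol p\in\mathbb F^t$, define three quantities:

- $M$ is the sum of $\omega(v)$ over the stopping nodes whose positions form a prefix of $\boldsymbol p$;
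- $W$ is the sum of $\omega(v)/q$ over all nodes of length $t+1$ whose first $t$ positions are $\boldsymbol p$;
- $H$ is the part of $W$ due to stopping nodes.

For uniformly random $\boldsymbol p$, we have $\mathbb E M\le1$, $\mathbb EW=1$ and $\mathbb EH\le1/a$. We may therefore fix $\boldsymbol p$ with

$$M+\gamma W+\gamma aH\le1+2\gamma\le2.$$

Let $P$ consist of the last points of those nodes counted in $W$ that have $\omega(v)\ge\delta$. Then $|P|\le qW/\delta\le\Lambda q$. Set $y'_v=1$ for the nodes counted in $H$. They contribute at most $2R_1H/\theta_1\le4R/(\gamma a\theta_1)$ to row $1$.

We will set $y_{v,j}=1$ for exactly one row $j$ for each node $v$ counted in $M$. This gives a feasible recourse. Indeed, a node with positions $\boldsymbol p$ either has a stopping prefix, which gives (a), or all its extensions by a point outside $P$ are stopping, which gives (b).

It remains to choose these rows. Let $M_j$ be the sum of $\omega_j(v)$ over the nodes counted in $M$, so that $\sum_j\theta_jM_j=M$. Assign these nodes independently, choosing row $j$ with probability proportional to $\theta_j/(M_j+\gamma)$. By Jensen's inequality,

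$$\sum_j\frac{\theta_j}{M_j+\gamma}\ge\frac1{M+\gamma}.$$

The total $\omega_j$-weight assigned to row $j$ thus has mean at most $\theta_j(M+\gamma)\le\theta_j(1+3\gamma)$. Its variance is at most $(\delta/\theta_j)M_j\le2\delta/\theta_j^2$. By Chebyshev's inequality and the second part of (12), some assignment exceeds none of these means by more than $\gamma$. The first part of (12) then shows that every row is at most one. □

**Remark 4.1.** *The rows are nondecreasing in the parameters, so each simplex may be replaced by the budgeted set of [5] with $\Gamma=1$. The proof also applies to a single simplex shared by all rows, because the adversary uses identical factors when (11) is false.*

### 4.3 The number of policies in $K$-adaptability

The exponent $\kappa$ in Theorem 1 may be small. In the packing case, a different construction comes close to the trivial upper bound of $2^n$ plans. Here we count binary variables only, and do not claim that $\mathcal Y$ and $\Xi$ have short descriptions.

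**Theorem 3.** *Consider the packing case with $T=1$, and instances with $n$ binary variables in which $G$ is achievable.*

*(i) If $\sum_j1/\rho_j\le1$, then $n+1$ plans always suffice to achieve $G'$.*

*(ii) Otherwise, for every $\varepsilon>0$ there are such instances, with $n$ arbitrarily large, in which achieving $G'$ requires at least $2^{n^{1-\varepsilon}}$ plans.*

*Proof.* (i) This is the argument of [1, 13], applied to the surrogate row. Fix a first-stage decision from which $G$ is achievable. By the minimax theorem, some convex combination of its plans satisfies $\sum_jz_j/\rho_j\le1$ in every scenario. By Carathéodory's theorem, the combination needs at most $n+1$ plans. In each scenario one of them satisfies the surrogate constraint, so its outcome lies in $G'$.

(ii) Choose an integer $k$ with $k/(k+1)>1-\varepsilon$, and a rational $0<\gamma\le1/(4k)$ with

$$1/\beta+R(1+4k)\gamma\le1.\tag{13}$$

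Choose integers $a$ and $q$ with $2e^{-2a\gamma^2}\le\gamma/2$ and $q\ge256/\gamma$. For a large integer $t$, let $V=[t]^k$ and $N=\lfloor\gamma^2t^k/2\rfloor$.

*A sampler.* We assign a tuple $J_v\in[N]^a$ to each $v\in V$. Call $v$ *atypical* for $E\subseteq[N]$ if the fraction of entries of $J_v$ lying in $E$ differs from $|E|/N$ by at least $\gamma$. Draw all entries independently and uniformly. By Hoeffding's inequality, each $v$ is atypical for a given $E$ with probability at most $\gamma/2$. By the same inequality, more than $\gamma|V|$ points are atypical with probability at most $e^{-\gamma^2|V|/2}\le e^{-N}$. There are only $2^N$ sets $E$, so we can fix tuples for which every $E$ has at most $\gamma|V|$ atypical points.

*The scenarios.* For $w\in[q]^N$, let $w[v]\in[q]^a$ be the symbols of $w$ at the entries of $J_v$. There is no first-stage decision. We define a matrix $\boldsymbol A^w$ on two families of recourse variables, where $\sigma$ and $\sigma'$ range over $[q]^a$.

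- The variable $y_{v,\sigma,j}$ has coefficient $R_j$ in row $j$ if $w[v]=\sigma$.
- The variable $y'_{l,v,v',\sigma,\sigma'}$, for $l\in[k]$ and $v,v'$ agreeing outside coordinate $l$, has coefficient $2R_1t^{-l}$ in row $1$ if $w[v]=\sigma$ and $w[v']=\sigma'$.

All other entries are zero. The uncertain matrix ranges over the convex hull of the $\boldsymbol A^w$, and $n=\Theta(t^{k+1})$.

*The plans.* A plan is specified by lists $L_i\subseteq[q]$ with $|L_i|\le1/\gamma$ for $i\in[N]$, a base point $o\in V$, and a coloring $\chi:[q]^a\to[m]$. Let $g(v,\sigma)$ be the fraction of symbols of $\sigma$ that lie in the lists of the corresponding entries of $J_v$. The *path* from $o$ to a target in $V$ replaces the coordinates of $o$ by those of the target, one at a time and in order. The plan sets

- $y_{o,\sigma,\chi(\sigma)}=1$ whenever $g(o,\sigma)<1$;
- $y'_{l,v,v',\sigma,\sigma'}=1$ whenever $(v,v')$ is the $l$th step of a path from $o$ and $|g(v,\sigma)-g(v',\sigma')|\ge2\gamma$.

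All other variables are zero. Given $w$, call a step a *jump* if it changes $g(v,w[v])$ by at least $2\gamma$. Each $l$th step belongs to a fraction $t^{-l}$ of the paths. Under $\boldsymbol A^w$, the variables $y'$ therefore contribute $2R_1$ times the average number of jumps on a path. We write $E(w)=\{i\mid w_i\in L_i\}$, so that $g(v,w[v])$ is the fraction of entries of $J_v$ in $E(w)$.

*The set $G$ is achievable.* Write a scenario as the mean of $\boldsymbol A^w$ under some distribution of $w$. Let $L_i$ contain the symbols that $w_i$ takes with probability at least $\gamma$.

Fix $w$, and draw $o$ and the target independently and uniformly. Each point of the path is then uniform on $V$. A jump has an endpoint that is atypical for $E(w)$, so the expected number of jumps is at most $2k\gamma$. Averaging over $w$, we find a base point $o$ for which the variables $y'$ contribute at most $4k\gamma R_1$.

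For each $\sigma$ with $g(o,\sigma)<1$, the event $w[o]=\sigma$ has probability less than $\gamma$. The interval coloring from the proof of Proposition 2.3 gives color $j$ a mass of at most $\theta_j+\gamma$ among these patterns. By (13), every row is at most one.

*Each plan answers few words.* Fix a plan and a word with $|E(w)|\le N/4$. If $g(o,w[o])<1$, some row $j$ is at least $R_j$. Otherwise $g(o,w[o])=1$. At least half of the targets $v$ are not atypical and thus have $g(v,w[v])<\frac14+\gamma\le\frac12$. The path to each of them contains a step that changes $g$ by more than $1/(2k)\ge2\gamma$. Row $1$ is then at least $R_1$. In both cases, the outcome lies outside $G'$.

A uniformly random word satisfies $|E(w)|>N/4$ with probability at most $2^N(\gamma q)^{-N/4}\le2^{-N}$. At least $2^N$ plans are therefore needed. Finally, $N=\Theta(n^{k/(k+1)})$ exceeds $n^{1-\varepsilon}$ for large $t$. □

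### 4.4 Right-hand-side uncertainty

We end with the setting named in the conclusion of [1]. Let $T=1$, let the cost be $(\boldsymbol f+\boldsymbol Q\boldsymbol\xi)^{\mathrm T}\boldsymbol y$, and add $r$ constraints $\boldsymbol W\boldsymbol y\le\boldsymbol h(\boldsymbol\xi)$ with $\boldsymbol W$ fixed and $\boldsymbol h$ affine. Let $\Delta_j=\max_\Xi h_j-\min_\Xi h_j$.

Given a cost bound, the answer is YES if the bound can be guaranteed subject to these constraints. It is NO if the bound cannot be guaranteed even subject to $\boldsymbol W\boldsymbol y\le\boldsymbol h(\boldsymbol\xi)+\varepsilon\boldsymbol\Delta$.

**Proposition 4.1.** *Fix a rational $\varepsilon\in(0,1)$. This problem is in NP when $r$ is fixed. It is $\Sigma_3^p$-hard when $r$ is part of the input, even with zero costs and a budgeted uncertainty set.*

*Proof.* The first part is a partition argument similar to that of [15]. Cover $\boldsymbol h(\Xi)$ by $\lceil1/\varepsilon\rceil^r$ boxes with side lengths at most $\varepsilon\Delta_j$. For each box that meets $\boldsymbol h(\Xi)$, restrict $\Xi$ to the scenarios mapped into it and impose $\boldsymbol W\boldsymbol y\le\bar{\boldsymbol h}$, where $\bar{\boldsymbol h}$ is its upper corner. Each resulting problem has only objective uncertainty.

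In a YES instance, one first-stage decision meets the cost bound in all these problems. Conversely, such a decision meets the bound subject to the relaxed constraints. Proposition 2.2 supplies a certificate for each box.

For hardness, fix a rational $0<\delta<1-\varepsilon$. Given (11) with $T=1$, take a prime $q=O(\nu)$ with $q>\nu/\delta$. Let $\Xi=\{\boldsymbol\xi\in[0,1]^{\mathbb F^2}\mid\sum_c\xi_c\le q\}$, and impose on recourse variables $y_c$ the constraints

$$y_c\le1+\delta-\xi_c\qquad\forall c\in\mathbb F^2.$$

Here $\Delta_c=1$. The first stage selects $\boldsymbol x_0$. With $P=\{c\mid y_c=0\}$, the deterministic constraints require $|P|\le q/\delta$ and a satisfying vector $\boldsymbol x_1$ for each $\boldsymbol u\in\mathcal U_1(P)$.

If (11) is true, take a winning $\boldsymbol x_0$ and $P=\{c\mid\xi_c>\delta\}$. If it is false, the adversary plays the indicator vector of the graph of $f_{\boldsymbol u}$, for a vector $\boldsymbol u$ that admits no satisfying $\boldsymbol x_1$. Some point $c$ of this graph must have $y_c=1$, and its constraint is violated by $1-\delta>\varepsilon$. □

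## 5 Conclusion

In this paper, we classify adjustable robust binary problems with fixed numbers of stages and uncertain rows, for all target and tolerance sets satisfying Assumption 1.1. Either convexification reduces the problem to a single level, or the problem is complete for the level suggested by its quantifiers. The same condition decides whether polynomially many prepared solutions always suffice. For two-stage packing problems, applying the method of Arslan and Detienne to a surrogate constraint attains the best possible guarantee of a polynomial-time single-level reformulation, unless the polynomial hierarchy collapses.

Several questions remain. Our hardness proofs use general deterministic constraints, so they leave room for better guarantees with structured recourse sets such as knapsacks or matroids. We also do not know whether the bound of Theorem 3 can be raised to $2^{\Omega(n)}$ throughout the hard region, or attained by instances of polynomial description. Finally, it would be useful to measure how far the surrogate constraint falls short of feasibility on practical instances.
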